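# Hull Explorations of Parametric Timed Games: Undecidability with Three Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hull abstractions speed up the forward exploration of Parametric Timed Games by keeping one convex polyhedron, octagon or box per location. We ask whether the outcome of such an exploration, run without widening, can be predicted. We study three problems: whether the exploration terminates, whether it discovers a given location, and whether some inductive invariant with one shape per location excludes that location. For the polyhedral convex hull, all three are decidable when clocks and parameters number at most two in total, and undecidable for every other number of clocks and parameters. In particular, they are undecidable for bounded, closed, diagonal-free timed automata with three clocks and no parameters, whose exact zone graph is finite. For octagonal and box hulls, all three are decidable in every dimension.

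## 1 Introduction

An abstraction is meant to make a model easier to analyse. Timed automata [1] are explored symbolically through zones, and so is their extension with unknown constants and an adversary, Parametric Timed Games (PTG). Dahlsen-Jensen, Petrucci and van de Pol [6] reduce this exploration by replacing the zones at a location with their convex, octagonal or box hull, and they prove that the winning parameters are preserved.

In their experiments the convex hull behaves erratically. It accumulates complex polyhedra, and it times out on one production cell while solving a larger one. They ask for a principled way to switch to a coarser hull. A more basic question comes first: *can one decide what a hull exploration will do, at least on models whose exact zone graph is finite?* For the convex hull the answer is no. Taking hulls and intersecting with guards is enough to simulate a counter machine.

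**Contributions.** The *dimension* of a PTG is its number of clocks plus its number of parameters. We classify termination, discovery of a location, and existence of an inductive certificate.

1. For the convex hull, all three problems are undecidable in every dimension $d\ge3$, for every division of the variables into clocks and parameters (Thm. 1). The models have finite zone graphs, and their guards only compare variables with constants.
2. For the convex hull in dimension $d\le2$, and for octagonal and box hulls in any dimension, all three are decidable (Thm. 2). Strict constraints and unbounded variables are allowed. This concerns the forward exploration, not the backward propagation of winning states.
3. For any fixed computable fair exploration order, no computable constraint-count threshold interrupts only the diverging convex hull explorations (Cor. 2).

**Related work.** The classical hull approximation of timed automata [3,7] takes the smallest enclosing difference bound matrix. It terminates on bounded automata, because all bounds remain integers. The polyhedral hull comes from abstract interpretation [5] and has been applied to timed and hybrid systems together with widening [10].

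The closest result is due to Monniaux. He proved that the existence of polyhedral inductive invariants is undecidable, first with a quadratic guard [13] and recently for deterministic linear programs with six variables [14]. Those programs execute the counter machine themselves. Our models are nondeterministic, but they have three variables and a decidable reachability problem, and when all three variables are parameters they contain no assignments at all. From [13,14] we borrow the idea of placing configurations on a parabola and detecting mixtures with its tangents. Recursions built from hulls and Minkowski sums also describe Pareto sets of stochastic games [4], and planar convex sets encode an undecidable problem in [8].

For fixed templates such as octagons, least invariants can be computed by strategy iteration [9] or quantifier elimination [12], and certification is known to be decidable (see [14]). Thm. 2 follows the quantifier elimination approach. What it adds is finite termination of the iteration, and the planar convex hull, which has no fixed template. Finite convergence has been studied for Bellman operators in [17].

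**Outline.** Sec. 2 defines hull explorations. Sec. 3 proves undecidability, and Sec. 4 treats the decidable cases. Sec. 5 draws consequences for the PTG algorithm, and Sec. 6 lists open questions.

## 2 Preliminaries

A *polyhedron* is a finite intersection of open or closed half-spaces. A *polytope* is the convex hull of a finite, possibly empty, set. Vectors are ordered componentwise, and ${\uparrow}S$ is the set of points lying above some point of $S$.

### 2.1 Parametric Timed Games

**Definition 1 (PTG).** A PTG has finite sets of locations $L$, clocks $X$ and parameters $P$, an initial location $\ell_0$, an invariant $\mathit{Inv}(\ell)$ for each location, and finitely many transitions $e=(\ell,g,Y,\ell')$ with guard $g$ and reset set $Y\subseteq X$. Guards and invariants are conjunctions of constraints $x\sim\pi$, $x-y\sim\pi$ and $\pi\sim0$. Here $x,y\in X$, ${\sim}\in\{<,\le,=,\ge,>\}$, and $\pi$ is a rational affine term over $P$. Each transition is controllable or uncontrollable.

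Controllability plays no role in forward exploration. Valuations are points of $\mathbb R_{\ge0}^d$, where $d=|X|+|P|$. All explored polyhedra are rational, so allowing real parameter values affects neither their emptiness nor their inclusions.

Let $\tau\in\{0,1\}^d$ be the indicator vector of the clocks, and put $Z^\nearrow=Z+\mathbb R_{\ge0}\tau$. The initial zone and the successor operator are
$$Z_I=(\{X=0\}\cap \mathit{Inv}(\ell_0))^\nearrow\cap \mathit{Inv}(\ell_0),$$
$$\mathit{Post}_e(Z)=\big((Z\cap \mathit{Inv}(\ell)\cap g)[Y:=0]\cap \mathit{Inv}(\ell')\big)^\nearrow\cap \mathit{Inv}(\ell').$$
The *canonical zone graph* consists of the zones generated from $Z_I$ by these operators.

**Definition 2 (certificate).** A family $(U_\ell)_{\ell\in L}$ is *inductive* if $Z_I\subseteq U_{\ell_0}$ and $\mathit{Post}_e(U_\ell)\subseteq U_{\ell'}$ for every transition $e$ from $\ell$ to $\ell'$. It is a *certificate* for a location $\ell_*$ if moreover $U_{\ell_*}=\emptyset$.

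**Definition 3 (simple PTG).** A PTG is *simple* if every guard is a conjunction of equalities between a variable and a natural number, and every invariant is a closed bounded box with integer corners.

A simple PTG without parameters is a bounded, closed, diagonal-free timed automaton. Every simple PTG has a finite canonical zone graph, since each zone is the product of a bounded integer difference bound matrix and a bounded integer box.

### 2.2 Hull explorations

Fix a class of *shapes* in $\mathbb R^d_{\ge0}$: polyhedra, octagons (bounds on $\pm v_i$ and $\pm v_i\pm v_j$), or boxes (bounds on $\pm v_i$). Strict bounds and real coefficients are allowed. For a finite union $S$ of polyhedra, $\mathcal H(S)$ is the smallest shape containing $S$.

For polyhedra, $\mathcal H(S)$ is the closed convex hull of $S$ minus the faces that miss $S$. This is the polyhedral hull of the library [2] used in [6], and we call it the *convex hull*. On polytopes it is the ordinary convex hull.

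**Definition 4 (hull exploration).** The first *stage* assigns $\mathcal H(Z_I)$ to $\ell_0$ and $\emptyset$ to the other locations. Each further stage chooses a transition $e$ from $\ell$ to $\ell'$ and sets
$$Z_{\ell'}\gets\mathcal H\big(Z_{\ell'}\cup \mathit{Post}_e(Z_\ell)\big).$$
The order must be *fair*: every transition is chosen infinitely often. The exploration *terminates* if some stage is inductive. It *discovers* $\ell$ if $Z_\ell\neq\emptyset$ at some stage.

*Remark 1.* This formalizes the on-the-fly use of the hull steps of [6]. Successors are taken from the running hull, so the limit can exceed the hull of the canonical zones. We also apply $\mathcal H$ to the first zone at each location, which changes nothing for the convex hull.

We study three problems, given a PTG and a location $\ell_*$.

- **Termination:** does the hull exploration terminate?
- **Discovery:** does it discover $\ell_*$?
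- **Certification:** does $\ell_*$ have a certificate consisting of shapes?

For a family $Z$ of shapes, let $F(Z)_{\ell'}$ be the hull of all sets $\mathit{Post}_e(Z_\ell)$ entering $\ell'$, together with $Z_I$ if $\ell'=\ell_0$. The map $F$ is monotone, and $Z$ is inductive iff $F(Z)\subseteq Z$. Put $Z^n=F^n(\emptyset)$ and $Z^\infty=\bigcup_nZ^n$. The following facts are standard.

**Lemma 1 (limit).**

1. In every fair order, the union of the stages is $Z^\infty$, and the exploration terminates iff some $Z^n$ is inductive.
2. For the convex hull and a simple PTG, $Z^\infty$ is the least inductive family of convex sets. The exploration terminates iff every $Z^\infty_\ell$ is a polytope.

*Proof.* (1) The first stage is $Z^1$. If a stage lies in $Z^n$, the next lies in $Z^{n+1}$. If a stage contains $Z^n$, then the stage reached once every transition has been chosen again contains $Z^{n+1}$. An inductive family of shapes contains all members of both sequences. Hence an inductive member of either sequence also occurs in the other.

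(2) Here all stages are polytopes and $\mathcal H=\operatorname{conv}$, so every inductive convex family contains them. Their increasing union is convex. It is inductive because $\mathit{Post}_e$ commutes with unions. If it consists of polytopes, their finitely many vertices all appear by some stage. The converse is immediate. ∎

*Example 1.* Take two clocks and locations $\ell_0,\ell_1$, both with invariant $[0,2]^2$. One transition from $\ell_0$ to $\ell_1$ tests $y=1$ and resets $x$. Another tests $x=2$ and resets $y$. A loop at $\ell_1$ tests $x=1$ and resets $x$.

The limit at $\ell_1$ contains $(0,1)$ and $(2,0)$. Whenever it contains $(0,s)$, it contains the midpoint $(1,s/2)$ and hence $(0,s/2)$. It does not contain $(0,0)$, because the convex set $\{y>0\}\cup\{(2,0)\}$ contains both entering zones and is preserved by the loop. The limit is therefore not closed, and the convex hull exploration diverges.

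## 3 Undecidability of the convex hull

Throughout this section the hull is the convex hull. We first build gadgets that compute linear maps on planar convex sets, and then use them to encode a counter machine.

### 3.1 Computing with hulls

There are three variables $x,y,z$, each of which may be a clock or a parameter. The gadgets use only $\tau\ge0$, so one construction covers all cases.

We allow rational constants and work in shifted coordinates. Valuations range over $C'=[-3K,3K]^3$, and clocks start at, and are reset to, $-3K$. Translating by $3K$ and clearing denominators yields a simple PTG. The integer $K\ge1$ is chosen last, so that $C=[-K,K]^3$ contains all port invariants and all points fed to gadgets below.

The location $\ell_0$ has invariant $C'$ and, for each clock, an unguarded loop resetting it. There are no other resets. Every point of $C'$ is reachable at $\ell_0$, by resetting the clocks in decreasing order of their intended values. To *feed* a point $p$ to a location means to add a transition to it from $\ell_0$ with guard $(x,y,z)=p$.

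**Definition 5 (gadget).** A *port* is a location with invariant $\{0\}\times R$ for a closed rectangle $R$. At a port we identify $(0,y,z)$ with $(y,z)$. A *gadget* connects input ports to an output port through an acyclic graph of fresh inner locations. These have invariant $C$ unless they are ports.

Given nonempty convex subsets of the input rectangles, and $C'$ at $\ell_0$, we *propagate* them. In topological order, each inner location receives the convex hull of its incoming $\mathit{Post}$-images. The *result* is the image along the single transition into the output port. The gadget *computes* $f$ if always
$$f(A)\subseteq\text{result}\subseteq{\uparrow}f(A),$$
where $A$ is the product of the input sets.

Propagation preserves rational polytopes. An inductive convex family that contains the inputs also contains the result. If $S\subseteq C$ is the set of points passing the guards into a location with invariant $C$, that location receives a set between $\operatorname{conv}S$ and ${\uparrow}\operatorname{conv}S$. Thus the upward closure absorbs the effect of time.

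In the next two lemmas, $B>0$ is rational, the input rectangles lie in $[-B,B]^2$, and the output rectangle contains their image under the stated map.

**Lemma 2 (scaling).** For every rational $k>0$, some gadget computes $(y,z)\mapsto(ky/3,\;z/3)$.

*Proof.* Take the path
$$\mathit{in}\longrightarrow m_1\xrightarrow{\;y=B\;}m_2\xrightarrow{\;x=-1/2\;}m_3\longrightarrow\mathit{out}$$
and feed $p_i$ to $m_i$, where
$$p_1=(-1,\,3B,\,B),\qquad p_2=(-1,\,(1+2k)B,\,B),\qquad p_3=(1,\,-(2+k)B,\,-B).$$
For an input point $a=(0,a_y,a_z)$, put $\mu=(B-a_y)/(2B)\in[0,1]$.

**Lower inclusion.** The point $(a+\mu p_1)/(1+\mu)$ has $y=B$, so it enters $m_2$. Mixing it with $p_2$ gives $(a+\mu p_1+(1-\mu)p_2)/2$, which has $x=-1/2$ and enters $m_3$. Mixing this with $p_3$ gives
$$\tfrac13\big(a+\mu p_1+(1-\mu)p_2+p_3\big)=(0,\;ka_y/3,\;a_z/3).$$

**Upper inclusion.** Let $o$ be a point at $m_3$ with $x(o)=0$. Unfolding the three hulls gives an input point $a$, weights $w_0,\dots,w_3\ge0$ of sum $1$, and vectors $o_1,o_2$ with
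$$\begin{aligned}
o_1&\ge w_0a+w_1p_1,& y(o_1)&=(w_0+w_1)B,\\
o_2&\ge o_1+w_2p_2,& x(o_2)&=-(1-w_3)/2,\\
o&\ge o_2+w_3p_3,& x(o)&=0.
\end{aligned}$$
Here $o_1$ and $o_2$ are the points passing the two guards, multiplied by their weights in $o$. The three equalities give, in order,
$$w_1\le\mu w_0,\qquad w_0\le(1-w_3)/2,\qquad w_3\le1/3.$$
Hence $w_2\ge1-w_3-(1+\mu)w_0\ge(1-w_3)(1-\mu)/2\ge(1-\mu)/3$. It follows that
$$\begin{aligned}
y(o)&\ge(w_0+w_1)B+w_2(1+2k)B-w_3(2+k)B\\
&=(1-3w_3)B+(2w_2-w_3)kB\;\ge\;(1-2\mu)kB/3\;=\;ka_y/3,\\[2pt]
z(o)&\ge(1-2w_3)B-w_0(B-a_z)\\
&\ge(B+a_z)/2-w_3(3B+a_z)/2\;\ge\;a_z/3.
\end{aligned}$$
Time elapse at the output port preserves these inequalities. ∎

**Lemma 3 (sum).** Some gadget computes $(a,b)\mapsto(a+b)/4$.

*Proof.* Take the transitions
$$\mathit{in}_1\to m_1\xrightarrow{\;x=-1/2\;}m_3,\qquad \mathit{in}_2\to m_2\xrightarrow{\;x=1/2\;}m_3,\qquad m_3\to\mathit{out}.$$
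Feed $p=(-1,B,B)$ to $m_1$ and $-p$ to $m_2$. The points $(a+p)/2$ and $(b-p)/2$ enter $m_3$, and their midpoint is $(a+b)/4$. This gives the lower inclusion.

For the upper inclusion, let a bar denote the $(y,z)$-part. A point passing the first guard lies above some $(1-w)a+wp$, and its $x$-coordinate forces $w\ge1/2$. Since $\bar p\ge\bar a$, its $(y,z)$-part is at least $(\bar a+\bar p)/2\ge0$.

A point passing the second guard lies above some $(1-w)b-wp$ with $w\le1/2$. Since $\bar b\ge-\bar p$, its $(y,z)$-part is at least $(\bar b-\bar p)/2$, a vector that is $\le0$.

A point at $m_3$ with $x=0$ lies above a mixture of two such points in which the first has weight at least $1/2$. Its $(y,z)$-part is therefore at least $(\bar a+\bar p)/4+(\bar b-\bar p)/4=(\bar a+\bar b)/4$. ∎

Let $\Sigma=[-1,0]\times[0,1]$.

**Lemma 4 (linear combination).** Let $E_1,E_2$ be diagonal $2\times2$ matrices with rational diagonal entries in $(0,\tfrac12]$. Some gadget whose input and output ports have rectangle $\Sigma$ computes $(a,b)\mapsto E_1a+E_2b$.

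*Proof.* Follow the gadget of Lemma 2 by a copy with $y$ and $z$ exchanged and constant $k'$. Give each intermediate port the image of the preceding rectangle. The composite map is $\operatorname{diag}(k/9,k'/9)$, so we can apply $4E_1$ to the first input and $4E_2$ to the second. Then apply Lemma 3, noting that $E_1\Sigma+E_2\Sigma\subseteq\Sigma$. All intermediate results are nonempty and convex, and all maps are monotone, so the inclusions of Def. 5 compose. ∎

### 3.2 Encoding a counter machine

Let $\mathcal M$ be a deterministic machine with counters $c_2,c_3$, both initially zero, initial state $q_0$, and halting states $\mathit{acc}$ and $\mathit{rej}$. We use the classical fact that no decidable set contains all accepting machines and no rejecting one [11,15].

A configuration is coded by the *atom* $q(t)$, where $q$ is its state and $t=\frac12\,2^{-c_2}3^{-c_3}$. Besides the states we use three test predicates $N,N_2,N_3$, with the *facts* $N(1)$, $N_2(1)$ and $N_3(1)$. The *clauses* are listed below, where $b\in\{2,3\}$, $b'=6/b$, and $t$ ranges over the positive reals.

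| Purpose | Clause |
|---|---|
| all counter values | $N(t)\leftarrow N(bt),\ N(bt)$ |
| values with $c_b=0$ | $N_b(t)\leftarrow N_b(b't),\ N_b(b't)$ |
| $q$: increment $c_b$, go to $q'$ | $q(t)\leftarrow q'(t/b),\ N(2t)$ |
| $q$: if $c_b=0$, go to $q'$ | $q(t)\leftarrow q'(t),\ N_b(2t)$ |
| otherwise decrement $c_b$, go to $q''$ | $q(t)\leftarrow q''(bt),\ N(2bt)$ |
| acceptance | $\mathit{acc}(t)\leftarrow N(2t),\ N(2t)$ |

There is no clause for $\mathit{rej}$. Let $\mathcal T$ consist of the atoms $N(2^{-i}3^{-j})$, $N_2(3^{-j})$ and $N_3(2^{-i})$ for $i,j\in\mathbb N$. Unique factorization gives the following property.

**(S)** If $q(t)$ codes a non-halting configuration, exactly one clause with head $q(t)$ has its second body atom in $\mathcal T$. The first body atom of that clause codes the next configuration.

Every clause has the form $v(t)\leftarrow u(rt),\,u'(st)$ with $r\ge1/3$ and $s\ge2$. Put $\theta=1/18$ and associate with the clause the matrices
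$$E_1=\theta\operatorname{diag}(r^{-1},r^{-2}),\qquad E_2=(1-\theta)\operatorname{diag}(s^{-1},s^{-2}).$$
They satisfy the hypothesis of Lemma 4. We represent the argument $t$ by the point $\gamma(t)=(-t,t^2)$.

**Definition 6 (core).** The *core* consists of $\ell_0$, one port with rectangle $\Sigma$ for each state and test predicate, and one gadget of Lemma 4 for each clause. That gadget has inputs $u,u'$ and output $v$. The point $\gamma(1)$ is fed to $N$, $N_2$ and $N_3$.

**Lemma 5 (accepting machines).** Let $U$ be an inductive convex family of the core. Then $\gamma(2^{-i})\in U_N$ for all $i\in\mathbb N$. If $\mathcal M$ accepts, then $\gamma(\frac12)\in U_{q_0}$.

*Proof.* Call $v(t)$ *present* if $\gamma(t)\in U_v\cap\Sigma$. The facts are present. Since
$$E_1\gamma(rt)+E_2\gamma(st)=\theta\gamma(t)+(1-\theta)\gamma(t)=\gamma(t),$$
the head of a clause is present whenever both body atoms are. Hence all atoms of $\mathcal T$ are present, and so are the codes of accepting configurations. Induction backwards along the accepting run, using (S), shows that $q_0(\frac12)$ is present. ∎

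For rejecting machines we must control all the spurious points that the hulls introduce. The weight $\theta$ makes every clause a contraction in $y$, so iterating downwards from $\Sigma$ produces increasingly accurate inductive families.

**Lemma 6 (rejecting machines).** The core has inductive families $U^0,U^1,\dots$ of rational polytopes such that:

1. $\bigcap_nU^n_N\subseteq\{z\ge y^2\}$;
2. if $\mathcal M$ rejects, then $\gamma(\frac12)\notin U^n_{q_0}$ for some $n$.

*Proof.* **Construction.** For each state or test predicate $v$, put $U_v^0=\Sigma$ and $U_v^{n+1}=\Sigma\cap{\uparrow}\operatorname{conv}S^n_v$. The set $S_v^n\subseteq\Sigma$ consists of

- the point $(0,1)$,
- the point $\gamma(1)$, if $v$ is a test predicate, and
- the sets $E_1U^n_u+E_2U^n_{u'}$, for all clauses with head $v$.

Each $U^n_v$ is a nonempty rational polytope, and $U_v^{n+1}\subseteq U_v^n$ by monotonicity. Extend $U^n$ by $C'$ at $\ell_0$ and by propagation inside the gadgets. By Lemma 4, everything entering the port $v$ lies in $U_v^{n+1}$. Hence $U^n$ is inductive.

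**Tangents.** For $t>0$, let $\varphi_t(y,z)=z+2ty+t^2$. This function is affine and increasing in $y$ and $z$. It satisfies $\varphi_t(\gamma(t'))=(t-t')^2$ and, for every clause,
$$\varphi_t(E_1a+E_2b)=\frac{\theta}{r^2}\,\varphi_{rt}(a)+\frac{1-\theta}{s^2}\,\varphi_{st}(b).$$
Let $h_v^n(t)$ be the minimum of $\varphi_t$ on $U^n_v$. Then $h_v^0(t)=t^2-2t$, and
$$h_v^{n+1}(t)=\min\Big\{\,1+t^2,\ \ (1-t)^2,\ \ \frac{\theta}{r^2}h_u^n(rt)+\frac{1-\theta}{s^2}h_{u'}^n(st)\Big\}.\tag{1}$$
The second term occurs only for test predicates, and the third occurs once for each clause with head $v$.

Since $\theta/r+(1-\theta)/s\le\frac16+\frac12=\frac23$, induction on $n$ gives
$$h^n_v(t)\ge-2t\,(2/3)^n\qquad\text{for all }v\text{ and all }t>0.$$
The sequence $h_v^n(t)$ is nondecreasing and at most $1+t^2$. Its limit $h_v(t)$ is therefore finite and nonnegative, and satisfies (1) without superscripts.

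A point $(y,z)$ of $\bigcap_nU_N^n$ thus has $\varphi_t(y,z)\ge0$ for all $t>0$. Taking $t=-y$ gives $z\ge y^2$ when $y<0$, and the case $y=0$ is trivial. This proves claim 1.

**Null atoms.** Call $v(t)$ *null* if $h_v(t)=0$. By (1) and nonnegativity, a null atom is a fact, or is the head of a clause whose two body atoms are both null. A null atom also has $t\le2$, because $h_v(t)\ge t^2-2t$.

Each clause for a test predicate at least doubles the argument. A chain of null test atoms must therefore end in a fact, so every null test atom belongs to $\mathcal T$. By (S), if the code of a non-halting configuration is null, so is the code of its successor. No atom $\mathit{rej}(t)$ is null.

If $\mathcal M$ rejects, it follows that $h_{q_0}(\frac12)>0$, so $h^n_{q_0}(\frac12)>0$ for some $n$. As $\varphi_{1/2}$ vanishes at $\gamma(\frac12)$, claim 2 follows. ∎

### 3.3 From discovery to termination

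We now arrange that discovering the target fills the whole core. Let $o_*=(0,-\frac12,\frac14)$, which is $\gamma(\frac12)$ viewed in a port. The PTG $G_{\mathcal M}$ extends the core by:

- a target $\ell_*$ with invariant $\{o_*\}$, entered by an unguarded transition from $q_0$;
- a location $\ell_\sharp$ with invariant $C$ and unguarded transitions to all core locations except $\ell_0$;
- for each corner $c$ of $C$, a location $\ell_c$ with invariant $C'$. It is fed $2c-o_*$, is entered by an unguarded transition from $\ell_*$, and has a transition to $\ell_\sharp$ with guard $(x,y,z)=c$.

**Lemma 7 (reduction).**

1. If $\mathcal M$ accepts, then $\ell_*$ is discovered and has no certificate consisting of convex sets.
2. If $\mathcal M$ rejects, then $\ell_*$ has a certificate consisting of rational polytopes and is not discovered.
3. If $\ell_*$ is discovered, the exploration terminates. Otherwise the number of vertices at $N$ tends to infinity, in every fair order.

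*Proof.* Claim 1 follows from Lemmas 1 and 5.

Every inductive family $U$ of the core with $o_*\notin U_{q_0}$ extends to a certificate for $\ell_*$. To extend it, assign $\emptyset$ to $\ell_*$ and $\ell_\sharp$, and the segment $\{2c-o_*\}^\nearrow\cap C'$ to $\ell_c$. This segment misses $c$: the vector $o_*-c$ has three distinct coordinates, so it is not a multiple of $\tau$. Claim 2 now follows from Lemmas 1 and 6.

Suppose that $\ell_*$ is discovered. Then $Z^\infty_{\ell_c}$ is the convex hull of the two segments starting at $o_*$ and $2c-o_*$, and it contains the midpoint $c$ of these points. Hence $Z^\infty_{\ell_\sharp}=C$, and the limit at every core location is its whole invariant. All limits are polytopes, so the exploration terminates by Lemma 1.

Suppose that $\ell_*$ is not discovered. The least inductive convex family $U$ of the core lies in $Z^\infty$, so $o_*\notin U_{q_0}$. Its extension above is inductive and convex, which gives $Z_N^\infty=U_N$. By Lemma 6 this set lies in $\{z\ge y^2\}$, and by Lemma 5 it contains every $\gamma(2^{-i})$. These are extreme points of $\{z\ge y^2\}$, so each is a vertex of every stage that contains it. ∎

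**Theorem 1 (undecidability).** Fix numbers of clocks and parameters whose sum is at least $3$. For the convex hull, termination, discovery and certification are undecidable on simple PTG with these numbers of clocks and parameters. Certification remains undecidable if polyhedra are replaced by any class of convex sets that contains the rational polytopes.

*Proof.* In dimension $3$, Lemma 7 shows that each problem separates accepting from rejecting machines.

In higher dimension, let as many of $x,y,z$ as possible be clocks. Fix each additional parameter to $0$ in all invariants. Reset each additional clock together with $x$, and give it in every invariant the range that $x$ has at $\ell_0$. The exploration then stays in the subspace where the additional parameters vanish and the additional clocks equal $x$. On that subspace the model is $G_{\mathcal M}$. Certificates transfer by embedding and by intersection, so Lemma 7 still holds. ∎

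*Remark 2 (the target is never really reachable).* After a concrete run leaves $\ell_0$, no variable decreases. Before its first visit to $\ell_*$, the run cannot reach $\ell_\sharp$, so it must enter $q_0$ through a gadget of Lemma 3. After the guard $x=1/2$ it cannot return to $x=0$. To pass the guard $x=-1/2$ it must come from $(-1,B,B)$, and then $y>0$ violates the invariant of $q_0$. The undecidability is therefore created entirely by the abstraction.

## 4 Decidable cases

### 4.1 A general criterion

*Definable* means given by a first-order formula over $(\mathbb R,+,\cdot,<)$ that can be computed from the PTG. This theory is decidable [16]. A class of sets is definable if one such formula, with real parameters, describes all its members. An example is the class of polyhedra with a given number of constraints, whose coefficients and strictness flags serve as parameters.

A *cut* is a downward closed subset of $\mathbb R$, that is, $\emptyset$, $\mathbb R$, $(-\infty,r)$ or $(-\infty,r]$. Cuts are totally ordered by inclusion.

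**Lemma 8 (definable iteration).** Suppose we can compute a definable class $\mathcal D$ of shapes and definable maps $\kappa_1,\dots,\kappa_m$ from $\mathcal D$ to cuts such that:

- **(a)** $\emptyset\in\mathcal D$ and $F(\mathcal D^L)\subseteq\mathcal D^L$;
- **(b)** for $Z,Z'\in\mathcal D$, we have $Z\subseteq Z'$ iff $\kappa_i(Z)\subseteq\kappa_i(Z')$ for all $i$;
- **(c)** among the members of $\mathcal D$ contained in any given shape there is a greatest one.

Then termination, discovery and certification are decidable.

*Proof.* The map $F$ is definable on $\mathcal D^L$, because $F(Z)_\ell$ is the least member of $\mathcal D$ containing a set definable from $Z$. We show that
$$I=\{Z\in\mathcal D^L : Z\subseteq Z^n\text{ for some }n\}$$
is definable.

A downward closed set of cuts has the form $\{c:c\subseteq c_0\}$ or $\{c:c\subsetneq c_0\}$, where $c_0$ is its union. We can therefore quantify over tuples $J=(J_{\ell,i})$ of such sets. Put
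$$I(J)=\{Z\in\mathcal D^L:\kappa_i(Z_\ell)\in J_{\ell,i}\text{ for all }\ell,i\},$$
and call $J$ *stable* if $\emptyset\in I(J)$ and $F(I(J))\subseteq I(J)$.

If $J$ is stable, then $I(J)$ contains every $Z^n$, and by (b) it contains $I$. Conversely, let $J_{\ell,i}$ be the downward closure of $\{\kappa_i(Z_\ell^n):n\in\mathbb N\}$. The sequence $Z^n$ increases and there are finitely many pairs $(\ell,i)$, so (b) gives $I(J)=I$. This $J$ is stable by monotonicity of $F$. Thus $I$ is the intersection of the sets $I(J)$ over all stable $J$, which is a first-order definition.

By Lemma 1, the exploration terminates iff some $Z\in I$ satisfies $F(Z)\subseteq Z$. Indeed, such a $Z$ contains every $Z^n$ and lies in one of them. The exploration discovers $\ell_*$ iff some $Z\in I$ has $Z_{\ell_*}\ne\emptyset$.

Finally, let $U$ be a certificate consisting of shapes, and let $U'$ be the greatest member of $\mathcal D^L$ inside it. Then $F(U')\subseteq F(U)\subseteq U$ and $F(U')\in\mathcal D^L$, so $F(U')\subseteq U'$. It thus suffices to look for certificates in $\mathcal D^L$, which is again a first-order question. ∎

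### 4.2 Instantiating the criterion

In the plane, hulls can create infinitely many slopes, as in Example 1. Their vertices, however, stay on finitely many lines.

**Lemma 9 (planar hulls).** The hypotheses of Lemma 8 hold for the convex hull in dimension $2$.

*Proof.* Write every constraint of the PTG as $f\sim0$. Let $\mathcal F$ consist of the nonconstant affine functions $f$ obtained in this way, together with the two coordinates. Let $\Lambda$ be the union of their zero lines. Let $\mathcal D$ consist of the polyhedra $Z\subseteq\mathbb R^2_{\ge0}$ whose closure $\overline Z$ has all its vertices on $\Lambda$.

A line contains at most two vertices, so $\overline Z$ has at most $2|\mathcal F|$ vertices. The set $Z$ arises from $\overline Z$ by deleting faces. Its number of constraints is therefore computably bounded, and $\mathcal D$ is definable.

We use two standard facts. A nonempty closed polyhedron in the quadrant is the convex hull of its vertices plus its recession cone. If two polyhedra meet, the closure of their intersection is the intersection of their closures.

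**(a)** Let $R$ be a guard or invariant that meets $Z\in\mathcal D$. A vertex of $\overline Z\cap\overline R$ outside $\Lambda$ would be interior to $R$, and hence a vertex of $\overline Z$, which is impossible. So $Z\cap R\in\mathcal D$. A nontrivial reset maps into an axis. Time elapse and hulls create no new vertices of closures. The set $Z_I$ arises from the quadrant by these operations. Hence $F$ preserves $\mathcal D^L$.

**(b)** Call a line *marked* if it has an equation $f=0$ or $f=\pm f'$ with $f,f'\in\mathcal F\cup\{1\}$. Associate with $Z$ the following intervals:

- the intersections of $Z$ and of $\overline Z$ with each marked line;
- the intersection of the recession cone of $\overline Z$ with the line $v_1+v_2=1$, taken to be empty if $Z=\emptyset$.

Identify each line with $\mathbb R$, and describe an interval $S$ by two cuts, the downward closures of $S$ and $-S$. Inclusion of intervals is equivalent to inclusion of both cuts. This defines the maps $\kappa_i$, and they are monotone.

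Conversely, suppose that every interval of $Z$ lies in the corresponding interval of $Z'$. Comparing vertices and recession cones gives $\overline Z\subseteq\overline{Z'}$. Assume that some point $v$ lies in $Z\setminus Z'$, and let $\Gamma$ be the relatively open face of $\overline Z$ containing $v$.

An affine function that is nonnegative on $\overline Z$ is either zero on all of $\Gamma$ or positive on all of $\Gamma$. Hence $\Gamma\subseteq Z$. Some strict constraint of $Z'$ vanishes at $v$, and thus on $\Gamma$. So $\Gamma$ misses $Z'$ and has dimension at most $1$. We obtain a contradiction by showing that $\Gamma$ meets a marked line.

This is clear if $\Gamma\subseteq\Lambda$, and in particular if $\Gamma$ is a vertex. Otherwise $\Gamma$ has an endpoint $a$ with $f(a)=0$ for some $f\in\mathcal F$ that does not vanish on $\Gamma$. If $\Gamma$ is a ray, then $|f|=1$ somewhere on it. If it is a segment, its other endpoint $b$ has $f'(b)=0$ for some $f'\in\mathcal F$, and $f(b)\ne0\ne f'(a)$. Then $|f|-|f'|$ changes sign along $\Gamma$. In both cases $\Gamma$ meets a marked line.

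**(c)** Let $U$ be a nonempty polyhedron in the quadrant. Let $Q$ be the closed convex hull of $\overline U\cap\Lambda$ plus the recession cone of $\overline U$. This is a closed polyhedron inside $\overline U$ with all its vertices on $\Lambda$. It contains every member of $\mathcal D$ that lies in $U$. The polyhedron $U\cap Q$ is empty or has closure $Q$, so it is the greatest such member. ∎

**Theorem 2 (decidability).** Termination, discovery and certification are decidable for the octagonal and box hulls on all PTG, and for the convex hull on all PTG of dimension at most $2$.

*Proof.* By adding parameters fixed to $0$, we may assume $d\ge2$. For the convex hull, apply Lemmas 8 and 9.

For octagons and boxes, let $\mathcal D$ be the class of all shapes, so that (a) and (c) are trivial. For each template form $u$, let $\kappa_u(Z)$ be the downward closure of $u(Z)$. Every shape $Z$ equals $\{v:u(v)\in\kappa_u(Z)\text{ for all }u\}$, which gives (b). ∎

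## 5 Consequences for the PTG algorithm

The algorithm of [6] interleaves forward exploration with backward propagation of winning valuations, and it stops when both waiting lists are empty.

**Corollary 1.** If its forward part is a convex hull exploration in the sense of Def. 4, termination of this algorithm is undecidable for simple games with three clocks and no parameters.

*Proof.* Add an isolated location to $G_{\mathcal M}$ and make it the objective. No valuation is ever marked winning, so the backward part never requeues a state. The algorithm therefore stops iff the exploration terminates, and Lemma 7 applies. ∎

Without abstraction, the algorithm stops on all these instances, because their canonical zone graphs are finite.

The hybrid configurations of [6] leave the convex hull once a polyhedron exceeds a constraint-count threshold. Ideally this would happen only when the convex hull exploration is going to diverge. No computable threshold achieves this, even if it may depend on the model.

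**Corollary 2.** Fix a computable fair exploration order. There is no computable function $\beta$ with the following property: for every simple three-clock timed automaton $G$ whose convex hull exploration terminates, every explored polyhedron can be described by at most $\beta(G)$ constraints.

*Proof.* Given such a $\beta$, explore $G_{\mathcal M}$ until a stage is inductive or a polyhedron needs more than $\beta(G_{\mathcal M})$ constraints. By Lemma 7(3), one of the two happens. The second outcome implies divergence. This procedure separates accepting from rejecting machines, which is impossible. ∎

These are worst-case results. We do not claim that the timeouts reported in [6] are caused by divergence.

## 6 Conclusion

For hull explorations without widening, termination, discovery and certification all follow the same pattern.

| Hull | Clocks + parameters $\le2$ | Clocks + parameters $\ge3$ |
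|---|---|---|
| Box | decidable | decidable |
| Octagonal | decidable | decidable |
| Convex | decidable | undecidable, even for simple PTG |

Two questions remain. Our decision procedures use the full theory of the reals, and the exact complexity of the decidable cases is open. Our reduction also relies on exact equality guards, and we do not know whether undecidability persists when guards are slightly enlarged.
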